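\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\title{Sustainable Control Authority: Exact Small-Signal and Minimax Wrench-Rate Limits for Overactuated Multirotor Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A readiness floor certifies that an overactuated multirotor has wrench-rate authority at every instant. It does not say how much of that authority can be used again and again. We study this question for torque-limited rotors that keep their spin direction and must track the command exactly. The obstruction is that small closed loops of the command can force a net drift along the allocation fiber. For commands of small amplitude, on any airframe and under any floor, we show that loops with at most $m+1$ sides determine the sustainable rate, where $m$ is the wrench dimension. A linear-programming allocator comes arbitrarily close to that rate. In this regime every fraction below $(m+1)/(2m)$ of the symmetric rate zonotope is sustainable, and the constant is sharp for each $m$, even with preview. For memoryless allocators, such as greedy readiness maximization, the best possible guarantee is the reciprocal of the maximal projection constant, of order $m^{-1/2}$. For identical rotors and zonotopic missions of any feasible amplitude, the best rate that causal allocators can guarantee over all allocation matrices equals the best rate of a single scalar linear filter. On the coplanar hexarotor held at its sweet spot, the exact small-signal fractions are $3/5$ without memory and $6/7$ with it.
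\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{multirotor} with more rotors than controlled wrench components can produce the same wrench in many ways, and its allocator decides which one is used \cite{JF}. The choice affects how fast the wrench can change next. A slow rotor has little thrust slope, and a fast rotor has little torque left after drag.

The usual measures of this ability are instantaneous. Aircraft allocation uses attainable sets of moments and moment rates \cite{Durham,DB}. For multirotors, Franchi \cite{DAAM} introduced a drag-aware ellipsoid of wrench rates and maximized its volume along the fiber. Silano \cite{Silano} turned its log-volume, the \emph{readiness}, into a control barrier function, so that a floor on it is forward invariant. Later work covers tilting rotors \cite{Tilt} and delay \cite{Delay}. The filter of \cite{Silano} tracks exactly when a pointwise condition allows it, and otherwise gives up tracking to protect the floor. This leaves open the question that motivates the floor: \emph{which wrench rates can be demanded indefinitely, in any order, with both the floor and exact tracking maintained?}

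The instantaneous set is not the answer. A command near its boundary leaves the allocator almost no freedom. A few such commands can return the wrench to its starting value while the rotors end up elsewhere on the fiber, and repeating them drives the rotors to stall or saturation. Durham and Bordignon observed this path dependence for rate-limited aircraft \cite{DB}, and restoring terms \cite{DB} and dynamic allocators \cite{Harkegard} are used against it. It differs from the drift of pseudoinverse kinematics \cite{KH}, which is of second order in the size of the loop. Here the drift per unit time does not shrink with the loop, and above a threshold no allocator can remove it. To our knowledge this threshold has not been determined. The closest positive result for the present model is the rate-feasible allocation computed in \cite{DAAM} for a scalar task with two rotors, a case in which the effect does not arise.

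We determine the threshold for rotors that do not reverse, which is the regime enforced by the floors of \cite{Silano}. We use the full torque range, including the extra braking capacity that the readiness metric discards.

\textbf{Contributions.} \emph{(i) Exact criterion:} for commands of small amplitude, a condition on loops with at most $m+1$ sides is necessary and, up to an arbitrarily small margin, sufficient for a rate set to be sustainable (Theorem~\ref{thm:loop}). \emph{(ii) Sharp fraction:} for such commands, the fraction of the symmetric rate zonotope that every airframe can sustain is exactly $(m+1)/(2m)$ (Theorem~\ref{thm:frac}). \emph{(iii) Value of memory:} for memoryless allocators this fraction drops to exactly $1/\Lambda_m$, where $\Lambda_m\asymp\sqrt m$ is the maximal projection constant (Theorem~\ref{thm:static}). \emph{(iv) Finite missions:} for identical rotors and zonotopic missions, no causal scheme has a better guarantee over all airframes, of all dimensions, than a scalar linear filter (Theorem~\ref{thm:filter}). Section~\ref{sec:case} solves the small-signal problem in closed form for the hexarotor of \cite{Silano} held at uniform hover thrust.

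The proof of (i) adapts Blackwell's approachability argument \cite{Blackwell} and extremal aiming from differential games \cite{KS,Card}. The constants in (ii) and (iii) come from the theory of minimal projections \cite{Bohn,BC,CL,DL}.

\section{Modeling and Notation}

We use the model of \cite{Silano,DAAM}. Rotor $i$ obeys $m_i\dot v_i=-b_iv_i|v_i|+\tau_i$ with $|\tau_i|\le\bar\tau_i$, and the wrench is linear in the quantities $v_i|v_i|$. A floor above the dropout level of \cite{Silano} keeps every rotor away from zero spin and from saturation. (For reversals, see \cite{FM}.) We therefore use the normalized thrusts $u_i=b_iv_i^2/\bar\tau_i\in(0,1)$ and absorb spin signs and scale factors into the allocation matrix. With $T_i=m_i/\sqrt{\bar\tau_ib_i}$, the model is equivalent to
\begin{gather}
w=Au,\qquad \dot u\in\B(u):=\textstyle\prod_i[-g_i^-(u_i),\,g_i^+(u_i)],\label{eq:model}\\
g_i^\pm(y)=2\sqrt y\,(1\mp y)/T_i .
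\end{gather}
An \emph{airframe} is a matrix $A\in\R^{m\times n}$ of rank $m$. A \emph{trajectory} is a Lipschitz curve in $(0,1)^n$ that satisfies \eqref{eq:model} almost everywhere.

The symmetric rate box and the \emph{symmetric rate zonotope} are
\[
\Sb(u):=\B(u)\cap-\B(u)=\textstyle\prod_i[-g_i^+,g_i^+],\quad \Z(u):=A\Sb(u).
\]
The readiness is $L=\ln\det D$, where $D=A\diag(g_i^+)^2A^\top$. Its ellipsoid $\mathcal R(u)=\{c:c^\top D^{-1}c\le1\}$ lies in $\Z(u)$. Every $g_i^+$ is largest at the \emph{sweet spot} $u^\star=\one/3$. For identical rotors we set $T_i=1$, drop the index, and write $g^\star=g^+(1/3)$.

A \emph{rate set} $\Y\subset\R^m$ is a compact convex set with $0$ in its interior. The \emph{mission} $(\W,\Y)$ consists of all Lipschitz commands $w:[0,\infty)\to\W$ with $w(0)=w_0$ and $\dot w\in\Y$ almost everywhere. An \emph{allocator} assigns to each command a trajectory with $Au(t)=w(t)$ for all $t$. It is \emph{causal} if commands that agree on $[0,t]$ receive trajectories that agree on $[0,t]$. A causal allocator may choose the initial state, have unlimited memory, and use $\dot w(t)$ as feedforward, as in \cite{Silano}. An allocator is \emph{memoryless} if $u(t)=s(w(t))$ for some map $s$. Static effort minimization and greedy readiness maximization prescribe maps of this kind.

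Let $\Omega\subseteq(0,1)^n$ be open, for example $\{L>\bar\ell\}$. We call $\Y$ \emph{sustainable in $\Omega$} if, for some $\eps>0$, the mission with $\W=\{\|w-w_0\|\le\eps\}$ has a causal allocator whose trajectories all lie in one compact subset of $\Omega$. We call $\Y$ \emph{sustainable at $u_0$} if it is sustainable in every neighborhood of $u_0$, with $w_0=Au_0$. Upper bounds on sustainable rates apply to every mission with $w_0\in\inte\W$.

\section{Theory and Allocation Architecture}

A \emph{loop} in $\Y$ consists of at most $m+1$ rates $c_j\in\Y$ and weights $\nu_j>0$ with $\sum_j\nu_j=1$ and $\sum_j\nu_jc_j=0$. Applying each $c_j$ for a time $\nu_j\Delta$ traces a closed polygon of duration $\Delta$. The \emph{drift set} of the loop at $u$ is
\begin{equation}\label{eq:drift}
\Gamma(u):=\Bigl\{\textstyle\sum_j\nu_j\xi_j:\ \xi_j\in\B(u),\ A\xi_j=c_j\Bigr\}\subseteq\ker A .
\end{equation}
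It is compact and convex, and it may be empty.

Let $K$ be a nonempty compact subset of the fiber $\F=\{u\in(0,1)^n:Au=w_0\}$. A vector $p\in\ker A$ is \emph{normal} to $K$ at $u\in K$ if $u$ is a point of $K$ nearest to $u+p$. This includes $p=0$. We call $K$ \emph{loop-invariant} for $\Y$ if, for every $u\in K$, every normal $p$ at $u$, and every loop in $\Y$,
\begin{equation}\label{eq:inv}
p^\top d\le0\quad\text{for some }d\in\Gamma(u).
\end{equation}

\begin{theorem}[Loop Criterion]\label{thm:loop}
Consider any airframe, rate set $\Y$, and open set $\Omega\subseteq(0,1)^n$.

\emph{(i)} If $\Y$ is sustainable in $\Omega$, then $\Omega\cap\F$ contains a loop-invariant set.

\emph{(ii)} If $K\subset\Omega\cap\F$ is loop-invariant and $\delta\in(0,1)$, then Algorithm~1 sustains $(1-\delta)\Y$ in $\Omega$. For all small $\eps$ its state stays within $\mathcal O(\eps/\delta^2)$ of $K$.
\end{theorem}

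In the algorithm, $V$ bounds the norm on all boxes $\B(u)$, $r_0$ is the radius of a centered ball in $\Y$, $A^+$ is the pseudoinverse, and
\[
\eta=\tfrac{\delta}{2}\min_{u\in K,\,i}g_i^+(u_i),\qquad t_s=\frac{4V\eps}{r_0\eta}.
\]

\noindent\fbox{\parbox{0.96\columnwidth}{\small
\textbf{Algorithm 1:} Drift-canceling allocator. Start in $K$.

1. At each time $jt_s$, set $z=u-A^+(w-w_0)$, choose a point $\hat u\in K$ nearest to $z$, and set $p=z-\hat u$. Hold $\hat u$ and $p$ until the next update.

2. At each time $t$, let $\xi$ be the least-norm solution of
\[
\min\{p^\top\xi:\ \xi\in\B(\hat u),\ (1-\delta)A\xi=\dot w(t)\}.
\]

3. Apply the torque that gives $\dot u=(1-\delta)\xi-\eta\,p/\|p\|$, omitting the last term if $p=0$.}}

\begin{proof}
\emph{(i)} Let $K_0$ be the set of states that the allocator reaches, over all commands, at times when $w(t)=w_0$. Its closure $K$ is a nonempty compact subset of $\Omega\cap\F$. Fix $u\in K$, a normal $p$, and a loop. For small $\Delta>0$ choose $u'\in K_0$ with $\|u'-u\|\le\Delta^2$. Follow a command until it reaches $u'$, run the loop once with duration $\Delta$, and then stop. This command belongs to the mission.

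By causality the allocator passes through $u'$. It ends the loop at
\[
u''=u'+\Delta\textstyle\sum_j\nu_j\xi_j\in K_0,
\]
where $\xi_j$ is the mean of $\dot u$ on side $j$. We have $A\xi_j=c_j$, and the distance from $\xi_j$ to $\B(u)$ tends to zero with $\Delta$. Normality gives $2p^\top(u''-u)\le\|u''-u\|^2=\mathcal O(\Delta^2)$, so $p^\top\sum_j\nu_j\xi_j\le\mathcal O(\Delta)$. A subsequential limit as $\Delta\to0$ gives \eqref{eq:inv}.

\emph{(ii) From loops to arbitrary commands.} Every $c\in\Y$ is a side of a loop with at most two sides. Thus \eqref{eq:inv} with $p=0$ gives $\Y\subseteq A\B(\hat u)$, and the linear program is feasible. For the held values of $\hat u$ and $p$, set
\[
\varphi(c)=\min\{p^\top\xi:\xi\in\B(\hat u),\ A\xi=c\}.
\]
This function is convex and piecewise affine, and $|\varphi|\le V\|p\|$. The convex hull of its graph over $\Y$ is compact in $\R^{m+1}$. The highest point of the hull above $c=0$ lies in a supporting hyperplane. By Carath\'eodory's theorem it is a convex combination of at most $m+1$ graph points. These form a loop, and $p$ is normal at $\hat u$, so \eqref{eq:inv} shows that the height is at most zero.

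Hence $\int\varphi(c(t))\,dt\le0$ for every $\Y$-valued signal with $\int c\,dt=0$. Any other signal can be closed by appending a constant rate for a time $\|\int c\,dt\|/r_0$. Therefore
\begin{equation}\label{eq:close}
\textstyle\int\varphi(c(t))\,dt\le V\|p\|\,\bigl\|\int c\,dt\bigr\|/r_0 .
\end{equation}

\emph{Confinement.} The algorithm gives $A\dot u=\dot w$ and
\begin{equation}\label{eq:margin}
-g_i^-(\hat u_i)+\eta\le\dot u_i\le g_i^+(\hat u_i)-\eta .
\end{equation}
In particular $\|\dot u\|\le V$. The rate $\dot z$ is the orthogonal projection of $\dot u$ onto $\ker A$. Over one holding period $w$ changes by at most $2\eps$. By \eqref{eq:close} with $c=\dot w/(1-\delta)$, the increment $\Delta z$ satisfies
\[
p^\top\Delta z\le\|p\|(2V\eps/r_0-\eta t_s)=-\tfrac12\eta t_s\|p\|,
\]
and $\|\Delta z\|\le Vt_s$. The distances $e_j$ from $z(jt_s)$ to $K$ therefore obey
\begin{equation}\label{eq:rec}
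e_{j+1}^2\le e_j^2-\eta t_se_j+V^2t_s^2,\qquad e_0=0 .
\end{equation}
If $e_j\ge V^2t_s/\eta$ the distance does not grow, and otherwise it grows by at most $Vt_s$. So $e_j\le V^2t_s/\eta+Vt_s$ for all $j$, and
\[
\|u(t)-\hat u\|\le e_j+\|A^+\|\eps+Vt_s=\mathcal O(\eps/\delta^2).
\]
For small $\eps$ this keeps $u$ in a compact subset of $\Omega$ and gives $|g_i^\pm(u_i)-g_i^\pm(\hat u_i)|\le\eta$. Then \eqref{eq:margin} implies $\dot u\in\B(u)$, so the torque is admissible.
\end{proof}

The criterion lives on the fiber, which is two-dimensional for both vehicles of \cite{Silano}. If the rotors must also stay near a chosen operating point, it becomes a linear feasibility test, and advance knowledge of the command does not help.

\begin{corollary}[Authority at an Operating Point]\label{cor:point}
Let $\rho_0$ be the supremum of the $\rho$ for which $0\in\Gamma(u_0)$ for every loop in $\rho\Y$. If $0<\rho<\rho_0$, then $\rho\Y$ is sustainable at $u_0$. If $\rho>\rho_0$, there are a neighborhood $U$ of $u_0$, a time $t_1$, and periodic commands of arbitrarily small amplitude with $\dot w\in\rho\Y$ that no trajectory in $U$ tracks on $[0,t_1]$.
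\end{corollary}
\begin{proof}
Every $p\in\ker A$ is normal to $\{u_0\}$. By separation, this set is loop-invariant exactly when $0\in\Gamma(u_0)$ for every loop. Theorem~\ref{thm:loop}(ii) gives the first claim.

Suppose $0\notin\Gamma(u_0)$ for some loop. By compactness, the drift set $\Gamma'$ formed with a slightly larger box also omits $0$. That box contains $\B(u)$ for all $u$ in a neighborhood $U$. If $\Gamma'$ is empty, not even one period can be tracked in $U$. Otherwise there are a unit vector $p$ and $\gamma>0$ with $p^\top d\ge\gamma$ on $\Gamma'$. Each period tracked in $U$ then raises $p^\top u$ by at least $\gamma\Delta$. For $\Delta\le1$ we may take $t_1=2+\operatorname{diam}(U)/\gamma$.
\end{proof}

The same allocator can post-process a nominal one along a large slow maneuver that carries small fast corrections.

\begin{corollary}[Moving Operating Point]\label{cor:move}
Let $\W$ be compact, and let $s:\W\to(0,1)^n$ be Lipschitz with $As(w)=w$. Suppose $0\in\Gamma(s(w))$ for every $w\in\W$ and every loop in $\Y$. For $\delta\in(0,1)$ and small $\eps$, a causal allocator tracks every command in $(\W,(1-\delta)\Y)$ that varies by at most $\eps$ on each unit time interval, with $\|u-s(w)\|=\mathcal O(\eps/\delta^2)$.
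\end{corollary}
\begin{proof}
Start at $s(w_0)$ and run Algorithm~1 with $\hat u=s(w)$ and $p=u-\hat u$ at the updates. Compute $\eta$ from $K=s(\W)$. Take $t_s=2(V/r_0+\ell)\eps/\eta\le1$, where $\ell$ is the Lipschitz constant of $s$. In one period $s(w)$ moves by at most $\ell\eps$. By \eqref{eq:close}, the increment of $z=u-s(w)$ satisfies $p^\top\Delta z\le-\frac12\eta t_s\|p\|$ and $\|\Delta z\|\le2Vt_s$. So \eqref{eq:rec} holds for $e_j=\|z(jt_s)\|$ with $2V$ in place of $V$, and the rest of the proof is unchanged.
\end{proof}

\subsection{The sustainable fraction of the instantaneous authority}

\begin{theorem}[Sharp Fraction]\label{thm:frac}
Let $\rho_m=(m+1)/(2m)$.

\emph{(i)} For every airframe, every $u_0\in(0,1)^n$, and every $0<\rho<\rho_m$, the set $\rho\Z(u_0)$ is sustainable at $u_0$.

\emph{(ii)} Let the airframe have $m+1$ identical rotors with $A\one=0$, and let $\rho>\rho_m$. There are periodic commands of arbitrarily small amplitude, with $\dot w\in\rho\Z(u^\star)$, that no trajectory tracks for longer than $1/(g^\star(\rho/\rho_m-1))$.
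\end{theorem}
\begin{proof}
\emph{(i)} Let $|\cdot|$ be the norm with unit ball $\Sb(u_0)$. Given a loop in $\rho_m\Z(u_0)$, choose $x_j$ with $Ax_j=c_j$ and $|x_j|\le\rho_m$. Then $\bar x=\sum_j\nu_jx_j\in\ker A$. For numbers $t_j\ge0$ with $\sum_j\nu_jt_j=1$, put $\xi_j=x_j-t_j\bar x$. These vectors satisfy $A\xi_j=c_j$ and $\sum_j\nu_j\xi_j=0$. Expanding $\bar x$ and using $t_j\nu_j\le1$ gives
\[
|\xi_j|\le\rho_m\bigl(1+t_j(1-2\nu_j)\bigr).
\]
If some $\nu_j\ge1/2$, take $t_j=1/\nu_j$ and all other coefficients zero. Then every $|\xi_j|\le\rho_m\le1$. Otherwise take $t_j=\lambda/(1-2\nu_j)$. For a loop with $q\le m+1$ sides, Jensen's inequality gives
\[
\frac1\lambda=\sum_j\frac{\nu_j}{1-2\nu_j}\ge\frac{q}{q-2}\ge\frac{m+1}{m-1},
\]
so $|\xi_j|\le\rho_m(1+\lambda)\le1$. In both cases $0\in\Gamma(u_0)$, and Corollary~\ref{cor:point} applies.

\emph{(ii)} Here $\ker A$ is spanned by $\one$. With $\mathbf e_j$ the coordinate vectors, take equal weights and the rates $c_j=\rho g^\star A(2\mathbf e_j-\one)$, which sum to zero. On side $j$ any tracking trajectory has $\dot u=2\rho g^\star\mathbf e_j+\lambda(t)\one$. The bound $\dot u_j\le g^\star$ forces $\lambda\le g^\star(1-2\rho)$. The mean thrust thus has derivative at most
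\[
\frac{2\rho g^\star}{m+1}+g^\star(1-2\rho)=-g^\star(\rho/\rho_m-1),
\]
and it must remain in $(0,1)$.
\end{proof}

The coefficients $t_j$ are those of a minimal projection onto a hyperplane of $\ell_\infty^q$ \cite{BC}, and $1/\rho_m$ is Bohnenblust's constant \cite{Bohn}. For a full six-dimensional wrench the fraction is $7/12$, whatever the number of rotors. It is exact for a balanced omnidirectional vehicle with seven unidirectional rotors, of the type studied in \cite{TF}. On that vehicle an arbitrarily small command that uses $60\%$ of the sweet-spot zonotope defeats every allocator in bounded time.

\subsection{The price of memoryless allocation}

The \emph{maximal projection constant} $\Lambda_m$ is the least number such that every $m$-dimensional subspace of a finite-dimensional real normed space is the range of a projection of norm at most $\Lambda_m$. We use the known formula \cite{CL,DL}
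\begin{equation}\label{eq:CL}
\Lambda_m=\sup_{N\ge m}\ \max_{t,U}\ \sum_{i,j=1}^Nt_it_j\,|(U^\top U)_{ij}|,
\end{equation}
where $t\in\R^N$ is a nonnegative unit vector and $U\in\R^{m\times N}$ satisfies $UU^\top=I$. It is also known that $\sqrt{2m/\pi}\le\Lambda_m\le\sqrt m$ \cite{Rut,KSn}.

\begin{theorem}[Memoryless Allocators]\label{thm:static}
\emph{(i)} Let $\Y=-\Y$. If a memoryless allocator $s$ sustains $\Y$ and $u_0=s(w_0)$, there is a matrix $G$ with
\begin{equation}\label{eq:G}
AG=I,\qquad G\Y\subseteq\Sb(u_0).
\end{equation}
Conversely, under \eqref{eq:G} the map $s(w)=u_0+G(w-w_0)$ sustains $(1-\delta)\Y$ at $u_0$ for every $\delta\in(0,1)$.

\emph{(ii)} If $0<\rho<1/\Lambda_m$, an affine allocator sustains $\rho\Z(u_0)$ at $u_0$, for every airframe and every $u_0$. If $\rho>1/\Lambda_m$, there is an airframe with identical rotors on which no memoryless allocator sustains $\rho\Z(u^\star)$ around $w_0=Au^\star$.
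\end{theorem}
\begin{proof}
\emph{(i)} A command can traverse any segment of $\W$ at speed $r_0$, so $s$ is Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. At such an interior point $w$, the ramps $w+tc$ with $c\in\Y$ give $As'(w)=I$ and $s'(w)\Y\subseteq\B(s(w))$. Since $\Y$ is symmetric, the image lies in $\Sb(s(w))$. Let $G$ be a subsequential limit of $s'(w)$ as $w\to w_0$. The converse follows from the continuity of $g_i^\pm$.

\emph{(ii)} Give $\R^n$ the norm dual to that of $\Sb(u_0)$, and project onto the range of $A^\top$ with norm at most $\Lambda_m$. The transposed projection has the form $GA$ with $AG=I$. Hence $G\Z(u_0)\subseteq\Lambda_m\Sb(u_0)$, and (i) applies.

For sharpness, choose $N$ and a maximizer $(t,U)$ in \eqref{eq:CL} with value $\lambda>1/\rho$. Let $\Theta=\diag(t)$, and let $E=\sgn(U^\top U)$ entrywise. Then $U$ also maximizes $\tr(U\Theta E\Theta U^\top)$ subject to $UU^\top=I$. Its row space is therefore invariant under $\Theta E\Theta$. With $A=U\Theta$ and $C=AEA^\top$, this gives
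\[
AE\Theta^2=CA,\qquad \tr C=\lambda .
\]
If $A$ has rank below $m$, append columns spanning $\ker A^\top$ and pad $E$ and $\Theta$ with zeros. Both identities persist. Every right inverse $G$ then satisfies
\[
\lambda=\tr(GAE\Theta^2)=\sum_it_i^2\sum_j(GA)_{ij}E_{ji}\le\|GA\|_{\infty\to\infty}.
\]
Since $\Sb(u_0)\subseteq g^\star[-1,1]^n$ for every $u_0$, condition \eqref{eq:G} for $\Y=\rho\Z(u^\star)$ would require $\rho\|GA\|_{\infty\to\infty}\le1$. This is impossible.
\end{proof}

Part (i) gives the symmetric capacity of \cite{DAAM} an operational meaning: on symmetric rate sets, it is all that a memoryless allocator can use. It also shows that every smaller multiple of the ellipsoid $\mathcal R(u_0)$ is sustainable, through the linear lift $G=\diag(g_i^+)^2A^\top D^{-1}$ of \cite{DAAM}. By part (ii), greedy maximization can lose authority even where it does not jump. For $m=6$, inserting the $16$ equiangular lines of $\R^6$ in \eqref{eq:CL} gives $\Lambda_6\ge9/4$. The memoryless guarantee is thus at most $4/9$, against $7/12$ with memory, and the ratio is unbounded as $m$ grows.

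\subsection{Finite missions and minimax-optimal filters}

We now drop the small-amplitude assumption and ask for the best guarantee that does not depend on the airframe. Let the rotors be identical. Fix a hover thrust $a\in(0,1)$, an amplitude $0<\theta<\bar d:=\min\{a,1-a\}$, and a rate $r>0$. Consider the mission
\begin{equation}\label{eq:mission}
\W=A[a-\theta,a+\theta]^n,\qquad \Y=A[-r,r]^n,
\end{equation}
with $w_0=aA\one$. Let $r^\star(a,\theta)$ be the supremum of the $r$ for which every airframe, of every size $(m,n)$, has a causal allocator for \eqref{eq:mission}. The allocator may depend on $A$ in any way.

Define the planar region
\[
\Pl=\{(y,y'):0\le y\le1,\ -\min\{g^-(y),g^\star\}\le y'\le g^+(y)\}.
\]
It is convex. Indeed, $g^+$ is concave, while $g^-$ is increasing, concave on $[0,1/3]$, and equal to $2g^\star$ at $1/3$.

A \emph{filter} is an integrable function $k(s)=1-\int_0^s\mu$ on $[0,\infty)$, where $\mu$ is integrable, right-continuous, and of bounded variation. Extend $k$ and $\mu$ by zero to $s<0$, and write $\partial$ for the distributional derivative. Then $\partial k+\mu$ is the unit mass at $0$. Let $x(t)\in[-\theta,\theta]^n$ and $\xi(t)\in[-r,r]^n$ be the least-norm solutions of $Ax=w-w_0$ and $A\xi=\dot w$, both zero for $t<0$. The filter defines the causal rule
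\begin{equation}\label{eq:lin}
u=a\one+k*\xi+\mu*x .
\end{equation}
Let $Q_k\subset\R^2$ be the symmetric compact convex set with support function
\begin{equation}\label{eq:H}
H_k(\alpha,\beta)=r\|\alpha k+\beta\,\partial k\|_1+\theta\|\alpha\mu+\beta\,\partial\mu\|_1,
\end{equation}
where $\|\cdot\|_1$ is the total variation norm of a measure.

\begin{theorem}[Linear Filters Are Minimax Optimal]\label{thm:filter}
For identical rotors and $0<\theta<\bar d$, the rate $r^\star(a,\theta)$ equals the supremum of the $r$ for which some filter satisfies
\begin{equation}\label{eq:test}
(a,0)+Q_k\subset\inte\Pl .
\end{equation}
Under \eqref{eq:test}, rule \eqref{eq:lin} tracks mission \eqref{eq:mission} on every airframe.
\end{theorem}
\begin{proof}
Rule \eqref{eq:lin} gives $Au-w_0=(\partial k+\mu)*(w-w_0)=w-w_0$. It also gives $|\alpha(u_i-a)+\beta\dot u_i|\le H_k(\alpha,\beta)$ almost everywhere. So \eqref{eq:test} makes $u$ a trajectory.

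For the converse, suppose every airframe has a causal allocator at rate $r$. We extract a filter from these allocators. Fix a time step $h\in(0,1)$.

\emph{Step 1: an airframe that contains all signals.} Take a rooted tree of depth $N$ in which every internal node has $M$ children. Let $\T$ be the set of non-root nodes, and let $\omega^-$ be the parent of $\omega$. Use one rotor for each vertex $q=(x,\xi)$ of the box
\[
\mathcal X=[-\theta,\theta]^{\T}\times[-r,r]^{\T}.
\]
A thrust vector is then a function of $q$. In particular, the coordinates $x_\omega$ and $\xi_\omega$ are vectors in $\R^n$. Put $x_{\rm root}=0$, and choose $A$ with kernel spanned by the vectors
\[
z_\omega=x_{\omega^-}+h\xi_\omega-x_\omega,\qquad\omega\in\T .
\]
Each root-to-leaf path $(\omega_j)$ defines a command: interpolate $w(jh)=A(a\one+x_{\omega_j})$ linearly and then hold the final value. On step $j$ its rate is $A\xi_{\omega_j}$, so the command belongs to \eqref{eq:mission}.

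Along any tracking trajectory, $u(t)-a\one$ is a linear function of $q$. The rotors $q$ and $-q$ therefore have opposite rates, and all rates lie in $[-g^\star,g^\star]$. Hence $(u_q,\dot u_q)\in\Pl$ at every vertex $q$. By convexity, this also holds for the linear extension to every $q\in\mathcal X$.

\emph{Step 2: causality.} The state on reaching a node $\omega$ depends only on $\omega$. Write it as
\[
a\one+x_\omega+\textstyle\sum_{\omega'\in\T}k^\omega_{\omega'}z_{\omega'} .
\]
Evaluating at $x=0$ and $\xi_{\omega'}=r\sgn k^\omega_{\omega'}$ gives $\sum_{\omega'}|k^\omega_{\omega'}|\le1/(rh)$. Build a path by moving from each $\omega_j$ to a child whose subtree carries the least of this sum. With $k^j_i=k^{\omega_j}_{\omega_i}$, we get $\sum_{i>j}|k^j_i|\le1/(rhM)$.

Now take scalars $|x_i|\le\theta$ and $|\xi_i|\le r$ for $1\le i\le N$, with $x_0=0$. Assign them to the nodes of this path. At every other node set $\xi_\omega=0$ and $x_\omega=x_{\omega^-}$, so that $z_\omega=0$. At this point of $\mathcal X$ the thrust at time $jh$ is
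\[
y_j=a+x_j+\textstyle\sum_ik^j_i\,(x_{i-1}+h\xi_i-x_i).
\]
Let $\Pl_h$ be the closed $g^\star h$-neighborhood of $\Pl$, which is convex. Averaging the inclusion of Step 1 over one time step gives
\begin{equation}\label{eq:disc}
\bigl(y_j,\ (y_j-y_{j-1})/h\bigr)\in\Pl_h,\qquad 1\le j\le N .
\end{equation}
Let $M\to\infty$ along a subsequence on which all $k^j_i$ converge. The limit array satisfies \eqref{eq:disc} for every choice of the scalars, and $k^j_i=0$ for $i>j$.

\emph{Step 3: time invariance.} Set $k^j_i=0$ for $i\le0$. Let $N\to\infty$ along a subsequence on which $N^{-1}\sum_{j=1}^Nk^j_{j-l}$ converges to some $\kappa_l$ for every $l\ge0$. Then $\sum_l|\kappa_l|\le1/(rh)$. Put $\mu_{-1}=0$, $\mu_0=1-\kappa_0$, and $\mu_l=\kappa_{l-1}-\kappa_l$ for $l\ge1$.

Fix finitely supported sequences $|\hat x_l|\le\theta$ and $|\hat\xi_l|\le r$, $l\ge0$. For each $j$ beyond their support, apply \eqref{eq:disc} with $x_{j-l}=\hat x_l$ and $\xi_{j-l}=\hat\xi_l$, and average over $j$. The coefficients are bounded, so omitting finitely many $j$ or shifting $j$ by one does not change their limits. We obtain $(a+Y,Y')\in\Pl_h$, where
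\begin{align*}
Y&=\textstyle\sum_{l\ge0}(\mu_l\hat x_l+h\kappa_l\hat\xi_l),\\
Y'&=\textstyle\sum_{l\ge0}\frac{\mu_l-\mu_{l-1}}{h}\hat x_l+\kappa_0\hat\xi_0-\sum_{l\ge1}\mu_l\hat\xi_l .
\end{align*}
Let $H$ be the support function of $\Pl-(a,0)$. Taking the supremum over the sequences gives, for every unit vector $(\alpha,\beta)$,
\begin{multline}\label{eq:dsup}
\theta\sum_{l\ge0}\Bigl|\alpha\mu_l+\beta\frac{\mu_l-\mu_{l-1}}h\Bigr|+r|\alpha h+\beta||\kappa_0|\\
+r\sum_{l\ge1}|\alpha h\kappa_l-\beta\mu_l|\le H(\alpha,\beta)+g^\star h .
\end{multline}
The two coordinate directions yield $\sum_l|\mu_l|=\mathcal O(1)$ and $\sum_l|\mu_l-\mu_{l-1}|=\mathcal O(h)$, with constants independent of $h$. In particular $\mu_0=\mathcal O(h)$ and $\kappa_0=1+\mathcal O(h)$.

\emph{Step 4: continuous time.} Let $\mu$ interpolate linearly the values $\mu(0)=0$ and $\mu((l+1)h)=\mu_l/h$, and let $k=1-\int_0^s\mu$. Then $k((l+1)h)=\kappa_l+\mu_l/2$. On $(lh,(l+1)h)$ we have $\mu'=(\mu_l-\mu_{l-1})/h^2$ and
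\[
|h\mu-\mu_l|\le|\mu_l-\mu_{l-1}|,\qquad|k-\kappa_l|\le|\mu_l|+|\mu_{l-1}| .
\]
Thus $k$ is a filter. Compare \eqref{eq:H} with \eqref{eq:dsup} interval by interval, using $\|\alpha k+\beta\,\partial k\|_1=|\beta|+\int|\alpha k-\beta\mu|$. The errors sum to $\mathcal O(h)$, so $H_k\le H+\mathcal O(h)$ on unit vectors. In other words, $(a,0)+Q_k$ lies within $\mathcal O(h)$ of $\Pl$.

It remains to remove this error. Since $\mu$ is bounded independently of $h$ and $k(0)=1$, we have $\|k\|_1\ge c>0$ for a constant $c$. Fix $\gamma\in(0,1)$ and replace $r$ by $\gamma r$. This shrinks $Q_k$ and reduces its horizontal half-width by at least $(1-\gamma)rc$. For small $h$, the abscissas of $(a,0)+Q_k$ then lie in a fixed compact interval $J\subset(0,1)$. Next replace $k(s)$ by $k(\gamma s)$ and $\gamma r$ by $\gamma^2r$. By \eqref{eq:H}, this scales $Q_k$ vertically by $\gamma$. That scaling maps the compact set $\Pl\cap(J\times\R)$, and hence a neighborhood of it, into $\inte\Pl$. So \eqref{eq:test} holds at rate $\gamma^2r$ once $h$ is small, and $\gamma<1$ was arbitrary.
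\end{proof}

For fixed $r$, condition \eqref{eq:test} is convex in the single scalar function $k$. Predictive, hybrid, and barrier-based allocators may do better on a particular airframe, but none has a better worst-case guarantee. The condition also yields explicit bounds.

\begin{corollary}[Amplitude--Rate Law]\label{cor:law}
With $d$ ranging over $(\theta,\bar d)$,
\begin{multline}\label{eq:law}
\sup_d\frac{d-\theta}{2d}\,g^+(a-d)\ \le\ r^\star(a,\theta)\\
\le\ \sup_d\frac{d-\theta}{2d-\theta}\ \max_{[a-d,\,a-d+2\theta]}g^+ .
\end{multline}
In particular,
\begin{equation}\label{eq:plateau}
\lim_{\theta\to0}r^\star(a,\theta)=\tfrac12\max_{[a-\bar d,\,a]}g^+ .
\end{equation}
If $g^\pm$ are replaced by a constant slew limit $g$, then $r^\star=g(\bar d-\theta)/(2\bar d-\theta)$ for every $\theta\in(0,\bar d)$.
\end{corollary}
\begin{proof}
For $k(s)=e^{-\kappa s}$ and $d=\theta+r/\kappa$, the set $Q_k$ is the parallelogram with vertices $\pm(d,0)$ and $\pm(-d,2\kappa d)$. Since $g^+(a-d)\le\min\{g^-(a+d),g^\star\}$, condition \eqref{eq:test} holds if $d<\bar d$ and $2\kappa d<g^+(a-d)$. Substituting $\kappa=r/(d-\theta)$ gives the lower bound.

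Now let $k$ satisfy \eqref{eq:test}. Let $s_0\le\infty$ be its first zero, and put $d=\theta+r\int_0^{s_0}k$. Then $\theta<d\le H_k(1,0)<\bar d$. For Borel functions $|\hat\xi|\le r$ and $|\hat x|\le\theta$, the set $Q_k$ contains
\[
\bigl(\textstyle\int\hat\xi k+\int\hat x\mu,\ \int\hat\xi\,\partial k+\int\hat x\,\partial\mu\bigr).
\]
Take $\hat\xi(0)=r$, $\hat\xi=-r$ on $(0,s_0)$, and $\hat\xi=0$ afterwards. Take $\hat x=\theta$ on $[0,s]$ and $\hat x=-\theta$ afterwards. This gives
\[
\bigl(a-d+2\theta(1-k(s)),\ 2r+2\theta\mu(s)\bigr)\in\Pl .
\]
Let $\hat g$ be the maximum in \eqref{eq:law}. While $0\le k\le1$, the function $k$ thus decreases at a rate of at most $(\hat g-2r)/(2\theta)$. It must descend from $1$ to $0$, so $\hat g>2r$ and $\int_0^{s_0}k\ge\theta/(\hat g-2r)$. Hence $(d-\theta)(\hat g-2r)\ge r\theta$, which is the upper bound. Letting $\theta\to0$ gives \eqref{eq:plateau}.

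For a constant limit, Theorem~\ref{thm:filter} and the upper bound hold with the same proofs and $\Pl=[0,1]\times[-g,g]$. The moving average $k(s)=\max\{1-s/t_0,0\}$ has $H_k(1,0)=\theta+rt_0/2$ and $H_k(0,1)=2r+2\theta/t_0$. It approaches the upper bound as $t_0\uparrow2(\bar d-\theta)/r$.
\end{proof}

The exponential filter resembles the familiar lead compensation of a first-order actuator lag \cite{OD}. By \eqref{eq:plateau}, the guaranteed small-signal rate has no isolated sweet spot. It equals $g^\star/2$ for every hover thrust in $[1/3,2/3]$, although $g^+$ falls by $29\%$ across that range.

\section{Case Study}\label{sec:case}

Consider the regular coplanar hexarotor with alternating spins and identical rotors ($n=6$, $m=4$), hovering at $u_0=a\one$. Let $\chi=g^-(a)/g^+(a)=(1+a)/(1-a)$.

\begin{proposition}[Hexarotor]\label{prop:hex}
The supremum of the $\rho$ for which $\rho\Z(u_0)$ is sustainable at $u_0$ is
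\[
\min\{1,(\chi+4)/7\}.
\]
For memoryless allocators with $s(w_0)=u_0$ it is $3/5$.
\end{proposition}
\begin{proof}
Measure rates in units of $g^+(a)$, and write the rates of opposite rotors as $s_i\pm d_i$ for $i=1,2,3$. The kernel of $A$ is given by $d=0$ and $\sigma:=s_1+s_2+s_3=0$, so $(d,\sigma)$ are coordinates for the wrench rate. The box $\B(u_0)$ reads $|d_i|-\chi\le s_i\le1-|d_i|$. With $q_i=\rho-|d_i|$, the set $\rho\Z(u_0)$ is given by $q_i\ge0$ and $|\sigma|\le q_1+q_2+q_3$. We apply Corollary~\ref{cor:point}.

\emph{Upper bound.} The rate $d=0$, $\sigma=3\rho$ requires $\rho\le1$. Next consider the loop with the two sides $d=\pm\rho(0,1,1)$, $\sigma=\rho$, each of weight $1/3$, and the two sides $d=\pm\rho(1,0,0)$, $\sigma=-2\rho$, each of weight $1/6$. On the first two, $s_1\ge3\rho-2$. On the last two, $s_1\ge\rho-\chi$. The drift of $s_1$ is therefore at least $(7\rho-4-\chi)/3$.

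\emph{Lower bound.} Let $\rho\le\min\{1,(\chi+4)/7\}$, and put $\alpha=1-\rho$ and $\beta=\chi-\rho$. Then $2\rho\le\beta+4\alpha\le\alpha+4\beta$. On each side of a loop the feasible $s$ form a nonempty polygon, with $-\beta-q_i\le s_i\le\alpha+q_i$ and $\sum_is_i=\sigma$. Its edges are parallel to differences of coordinate vectors. The same holds for the drift set, which is a weighted sum of these polygons. Hence the drift set contains $0$ as soon as each $s_i$ has a nonnegative maximum and a nonpositive minimum on it.

Let $\lambda=\min\{1,\alpha/(2\rho)\}$, so that $2\lambda\rho\le\alpha$ and $(1-\lambda)\rho\le2\beta$. On each side, the bounds $q_i\le\rho$ and $|\sigma|\le\sum_iq_i$ give
\[
\max s_1=\min\{\alpha+q_1,\ \sigma+2\beta+q_2+q_3\}\ge\lambda\sigma .
\]
The weighted mean of $\sigma$ is zero, so the maximal drift of $s_1$ is nonnegative. Reversing all signs and exchanging $\alpha$ with $\beta$ handles the minimum. The other two coordinates follow by symmetry.

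\emph{Memoryless case.} By Theorem~\ref{thm:static}(i) it suffices to consider linear rules with $|s_i|\le1-|d_i|$. The coefficients of $\sigma$ in $s_1,s_2,s_3$ sum to one, so we may assume the first is at least $1/3$. Averaging the two rates $d=\pm\rho(1,0,0)$, $\sigma=2\rho$ gives $2\rho/3\le1-\rho$, that is, $\rho\le3/5$. The rule $s_i=\sigma/3$ attains this value, since $|\sigma|/3+|d_i|\le5\rho/3$ on $\rho\Z(u_0)$.
\end{proof}

\begin{table}[t]\centering
\caption{Hexarotor held at the sweet spot: supremal fraction of $\Z(u^\star)$ for small-amplitude commands.}\label{tab:hex}
\begin{tabular}{lc}\toprule
Best memoryless allocator & $3/5$\\
Airframe-independent guarantee (Theorem~\ref{thm:frac}) & $5/8$\\
Best allocator, with or without preview & $6/7$\\
Available at one instant & $1$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:hex} lists the values at the sweet spot, where $\chi=2$. The sets $\{L>\bar\ell\}$ shrink to $u^\star$ as $\bar\ell$ approaches the maximum of $L$. Thus $6/7$ is also the supremal fraction that can be sustained under every floor below that maximum. Memory enlarges the sustainable copy of $\Z(u^\star)$ by $10/7$ in each direction. In readiness units this is $8\ln(10/7)\approx2.85$ nats, more than twice the dropout gap $\ln3$ of \cite{Silano}.

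The best hover thrust also moves. For $a\le1/2$ the sustainable rate $\rho g^+(a)$ equals $2\sqrt a\,(5-3a)/7$, which is increasing. For $a\ge1/2$ it equals $g^+(a)$, which is decreasing. For rate sets of this shape the optimum is therefore at half thrust, while readiness peaks at one third.

\section{Conclusion}

Authority that is available at each instant can be exhausted by repeated use. For small commands, loops with at most $m+1$ sides decide exactly when this happens. Every fraction below $(m+1)/(2m)$ of the symmetric rate zonotope can be sustained, and in general an allocator needs memory to do so. For identical rotors and zonotopic missions of finite size, scalar linear filters give the best airframe-independent guarantee.

\emph{Scope and limitations.} The results concern exact tracking with a known model, a known current command rate, no delay, and no rotor reversal. Airframes are arbitrary full-rank matrices. The worst cases in Theorems~\ref{thm:static} and~\ref{thm:filter} need not be buildable, and those in Theorem~\ref{thm:filter} have $m$ far above six. The exact rate limit of one given airframe on a large, fast mission remains open. Theorem~\ref{thm:loop} bounds it from above, and for the missions \eqref{eq:mission} Corollary~\ref{cor:law} bounds it from below. All results are analytical, and no simulations or flight tests are reported.

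\end{document}
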